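\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sfA}{\mathsf{A}} \newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfG}{\mathsf{G}} \newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfL}{\mathsf{L}} \newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfS}{\mathsf{S}} \newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfU}{\mathsf{U}} \newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfX}{\mathsf{X}} \newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}} \newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbE}{\mathbb{E}} \newcommand{\bbP}{\mathbb{P}}
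\newcommand{\bbR}{\mathbb{R}}
\newcommand{\opt}{\sfA^\star}
\newcommand{\greedy}{\textnormal{\textsc{Greedy}}}
\newcommand{\stogreedy}{\textnormal{\textsc{StochasticGreedy}}}
\newcommand{\distgreedy}{\textnormal{\textsc{DistributedGreedy}}}

\title{Distributed Greedy Feature Selection via Fractional Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy feature selection can be spread over many machines by splitting the
features at random. The main theorem of Khanna, Elenberg, Dimakis, Negahban
and Ghosh (2017) asserts that this achieves, in expectation, a fraction
$\frac{\nu_k}{2}(1-e^{-\gamma})$ of the optimum, where $\gamma$ is the
submodularity ratio and $\nu_k$ the subadditivity ratio.

We show that this statement is false, even with any other positive constant
in place of $\frac12$. It becomes true when $\nu_k$ is replaced by a
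fractional subadditivity ratio, and the proof then consists of the standard
greedy recursion and linearity of expectation. The corrected theorem gives
the expected-value guarantees claimed for submodular functions, sparse linear
regression and restricted strongly concave functions, with no loss in the
constants. We also give a short proof of the same authors' guarantee for
stochastic greedy selection.
\end{abstract}

\section{Introduction}

In sparse linear regression we are given a matrix $\bX$ with $d$ columns and
a response $\by$, and we look for the $k$ columns that explain $\by$ best.
This is an instance of
\begin{equation}\label{eq:problem}
\max_{|\sfS|\le k} f(\sfS)
\end{equation}
for a monotone set function $f$, here the $R^2$ statistic. Although $R^2$ is
not submodular, greedy selection attains a fraction $1-e^{-\gamma}$ of the
optimum, where $\gamma$ is the submodularity ratio~\cite{DK}.

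When $d$ is large one turns to two faster algorithms,
$\distgreedy$~\cite{MKSK} and $\stogreedy$~\cite{MBKVK}. Khanna et
al.~\cite{KEDNG} studied both under weak submodularity. Their main result
\cite[Theorem~1]{KEDNG} states that the output $\sfG_{dg}$ of $\distgreedy$
and an optimal set $\opt$ satisfy
\begin{equation}\label{eq:claim}
\bbE[f(\sfG_{dg})]\ \ge\ \frac{\nu_k}{2}\,(1-e^{-\gamma})\,f(\opt),
\end{equation}
where $\nu_k$ measures how much value survives when a set of size $k$ is cut
in two.

Our aim is a simpler proof of this result. We do not prove~\eqref{eq:claim}
in its stated generality, because \emph{it is false}. Cuts into two parts
have to be replaced by fractional partitions. This change shortens the proof,
and it costs nothing in any application of the theorem made in~\cite{KEDNG}.

This paper contains the following results.\\
\noindent (1) A short proof of~\eqref{eq:claim} with the fractional
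subadditivity ratio of $\opt$ in place of $\nu_k$ (Theorem~\ref{thm:main}).\\
\noindent (2) Instances on which~\eqref{eq:claim} fails by an arbitrarily
large factor (Theorem~\ref{thm:counter}). No other result here depends on
them.\\
\noindent (3) A short proof of the $\stogreedy$ guarantee
of~\cite[Theorem~2]{KEDNG} (Theorem~\ref{thm:stochastic}).\\
\noindent (4) The bounds of~\cite{KEDNG} for regression and for concave
functions, in expectation and with their original constants
(Corollaries~\ref{cor:regression} and~\ref{cor:concave}).

\paragraph{Related Work}
The closest argument, and the simplest earlier one known to us, is that of
Barbosa et al.~\cite{BENW}, who obtain $\frac12(1-\frac1e)$ for submodular
functions. The two random subsets of $\opt$ in our proof, and the fact that
their marginals are complementary, are theirs. They conclude by convexity of
the Lov\'asz extension, which requires submodularity. We use a single
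additive lower bound on $f$ instead. For submodular functions, such weights
already appear in the core-set analysis of Mirrokni and
Zadimoghaddam~\cite{MZ}. The link between additive lower bounds and
fractional subadditivity is classical; see Feige~\cite{Feige}.

Altschuler et al.~\cite{ABFMRZ} use a two-part subadditivity inequality to
analyze distributed column subset selection, and the argument
in~\cite{KEDNG} has the same outline. It combines a deterministic bound for
the local solutions, a second recursion in expectation for the aggregated
solution, and a case distinction. Our proof needs only the deterministic
bound. Feldman and Ward~\cite{FW} recently showed that the submodularity
ratio alone gives no constant guarantee for greedy selection under a matroid
constraint. We know of no earlier counterexample to~\eqref{eq:claim}.

\section{Background}

\emph{Notation:} Sets are written in sans serif, and vectors and matrices in
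bold. The ground set is $[d]=\{1,\dots,d\}$, and $1\le k\le d$. The function
$f$ is monotone with $f(\emptyset)=0$, and $\opt$ is a solution
of~\eqref{eq:problem} of size $k$, with $f(\opt)>0$. We write
$f(\sfS\mid\sfL)=f(\sfL\cup\sfS)-f(\sfL)$ and call
$f(x\mid\sfL)=f(\{x\}\mid\sfL)$ the \emph{gain} of $x$. For weights $w$ we
put $w(\sfS)=\sum_{x\in\sfS}w_x$. Finally, $a_+=\max\{a,0\}$.

\begin{definition}[Submodularity ratio~\cite{DK}]
The ratio $\gamma_{\sfU,k}$ is the largest $\gamma\in[0,1]$ such that
\[
\sum_{x\in\sfS}f(x\mid\sfL)\ \ge\ \gamma\, f(\sfS\mid\sfL)
\]
whenever $\sfL\subseteq\sfU$, $\sfS\cap\sfL=\emptyset$ and $|\sfS|\le k$.
\end{definition}

\subsection{Greedy Selection}

The algorithm $\greedy(\sfV,k)$ starts from the empty set and repeatedly adds
an unselected element of $\sfV$ of largest gain. It stops after $k$ steps, or
when $\sfV$ is exhausted. Ties are broken by a fixed order on $[d]$.

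$\distgreedy$ sends each element, independently and uniformly, to one of $l$
machines. Machine $j$ receives a set $\sfA_j$ and computes
$\sfG_j=\greedy(\sfA_j,k)$. A central machine then computes
$\sfG=\greedy(\bigcup_j\sfG_j,k)$. The output $\sfG_{dg}$ is the best of
$\sfG,\sfG_1,\dots,\sfG_l$.

$\stogreedy$ has a parameter $\delta\in(0,1)$. In each of $k$ steps it draws
a uniformly random set of $\lceil\frac dk\log\frac1\delta\rceil$ unselected
elements (all of them, if fewer remain) and adds the one of largest gain. We
call its output $\sfG_{sg}$.

The following lemma is the usual greedy recursion~\cite{NWF,DK}. As
in~\cite{BENW,MZ}, the comparison set may include elements that the algorithm
would have rejected had it seen them.

\begin{lemma}\label{lem:greedy}
Let $\sfU=\greedy(\sfV,k)$ and $0\le\gamma\le\gamma_{\sfU,k}$. Let
$|\sfT|\le k$, and suppose that $x\notin\greedy(\sfV\cup\{x\},k)$ for every
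$x\in\sfT\setminus\sfV$. Then $f(\sfU)\ge(1-e^{-\gamma})f(\sfT)$.
\end{lemma}

\begin{proof}
If $|\sfV|<k$, the hypothesis forces $\sfT\subseteq\sfV=\sfU$. Otherwise
consider a step that adds $u$ to the current set $\sfL$. No
$x\in\sfT\setminus\sfL$ has a larger gain than $u$. For $x\in\sfV$ this is
the greedy rule. For $x\notin\sfV$, the run on $\sfV\cup\{x\}$ never takes
$x$, so it coincides with the run on $\sfV$ and also prefers $u$. Hence
\[
k\,f(u\mid\sfL)\ \ge\sum_{x\in\sfT\setminus\sfL}f(x\mid\sfL)
\ \ge\ \gamma\,\bigl(f(\sfT)-f(\sfL)\bigr).
\]
Applying this at each of the $k$ steps gives
$f(\sfT)-f(\sfU)\le(1-\gamma/k)^kf(\sfT)\le e^{-\gamma}f(\sfT)$.
\end{proof}

\section{Distributed Greedy}

We compare the aggregated solution with the part of $\opt$ that reaches the
central machine, and one local solution with the part of $\opt$ that its
machine would reject. These two parts need not partition $\opt$. They do
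cover each of its elements exactly once on average, which suggests the
following definition.

\begin{definition}[Fractional subadditivity ratio]
For a set $\sfS$ with $f(\sfS)>0$, let
\[
\rho_\sfS:=\max\Bigl\{\frac{w(\sfS)}{f(\sfS)}\ :\ w\in\bbR^{\sfS},\
w(\sfX)\le f(\sfX)\text{ for all }\sfX\subseteq\sfS\Bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\gamma\ge0$ be a lower bound on $\gamma_{\sfG_1,k}$ and
$\gamma_{\sfG,k}$ for every outcome of the partition. Then
\[
\bbE[f(\sfG_{dg})]\ \ge\ \frac{\rho_{\opt}}{2}\,(1-e^{-\gamma})\,f(\opt).
\]
\end{theorem}

\begin{proof}
Let $w$ attain $\rho_{\opt}$, and put
\[
\sfS=\opt\cap\bigcup_j\sfG_j,\qquad
\sfT=\{x\in\opt: x\notin\greedy(\sfA_1\cup\{x\},k)\}.
\]
Lemma~\ref{lem:greedy}, applied to the central machine and to machine~1,
gives
\begin{equation}\label{eq:pathwise}
2f(\sfG_{dg})\ \ge\ f(\sfG)+f(\sfG_1)
\ \ge\ (1-e^{-\gamma})\bigl(f(\sfS)+f(\sfT)\bigr)
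\ \ge\ (1-e^{-\gamma})\bigl(w(\sfS)+w(\sfT)\bigr).
\end{equation}
Fix $x\in\opt$. The machines are symmetric, and $\sfA_1\cup\{x\}$ is
independent of where $x$ is sent, so
\[
\bbP(x\in\sfS)=\bbP(x\in\sfG_1\mid x\in\sfA_1)=\bbP(x\notin\sfT).
\]
Therefore $\bbE[w(\sfS)+w(\sfT)]=w(\opt)=\rho_{\opt}f(\opt)$. Take
expectations in~\eqref{eq:pathwise}.
\end{proof}

If $f$ is submodular, order $\opt$ and let $w_x$ be the gain of $x$ over its
predecessors. Telescoping gives $w(\opt)=f(\opt)$, and diminishing returns
gives $w(\sfX)\le f(\sfX)$. So $\rho_{\opt}=\gamma=1$, and we recover the
factor $\frac12(1-\frac1e)$ of~\cite{BENW} without a continuous extension.

\subsection{Weak Subadditivity Is Not Enough}

The ratio in~\eqref{eq:claim} is defined in~\cite{KEDNG} by
\[
\nu_\sfS=\min_{\sfX\subseteq\sfS}
\frac{f(\sfX)+f(\sfS\setminus\sfX)}{f(\sfS)},
\qquad \nu_k=\min_{|\sfS|=k}\nu_\sfS .
\]
For comparison, linear programming duality expresses $\rho_\sfS$ as the
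minimum of $\sum_{\sfX\subseteq\sfS}\lambda_\sfX f(\sfX)/f(\sfS)$ over
$\lambda\ge0$ with $\sum_{\sfX\ni x}\lambda_\sfX=1$ for all $x\in\sfS$. Thus
$\rho_\sfS$ is obtained from $\nu_\sfS$ by allowing fractional partitions,
and $\rho_\sfS\le\nu_\sfS$. Theorem~\ref{thm:main} gives~\eqref{eq:claim}
whenever $\rho_{\opt}\ge\nu_k$. In general~\eqref{eq:claim} fails.

\begin{theorem}\label{thm:counter}
For every integer $t\ge10$ there are a monotone function $f$ with
$f(\emptyset)=0$ and integers $k,l$ such that
\[
\gamma_{[d],k}\ge\frac1{14t^4},\qquad
\nu_k\ge\frac1{5t^2},\qquad
\bbE[f(\sfG_{dg})]\le\frac{19}{t^7}\,f(\opt),
\]
however ties are broken.
\end{theorem}

Since $1-e^{-\gamma}\ge\gamma/2$ on $[0,1]$, the right side
of~\eqref{eq:claim} is at least $f(\opt)/(280t^6)$ on these instances. It
exceeds the left side by a factor of at least $t/5320$. Moreover,
$\gamma_{\sfU,k}\ge\gamma_{[d],k}$ for every $\sfU$. So~\eqref{eq:claim}
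fails whether $\gamma$ is read as the ratio of the realized greedy sets or as
a bound over all outcomes.

\paragraph{The instance.}
Put $n=t^{16}$ and $k=5t^3n$. The ground set has four disjoint parts:
\begin{itemize}
\item a set $\sfZ$, divided into $t^3$ groups $\sfZ_j$ of size $n$;
\item a set $\sfB$ of size $4t^3n$, so that $|\sfZ\cup\sfB|=k$;
\item \emph{keys} $q_1,\dots,q_N$, where $q_i$ has the \emph{type}
$j\in[t^3]$ with $j\equiv i\pmod{t^3}$;
\item $N$ \emph{fillers}.
\end{itemize}
Elements of $\sfZ\cup\sfB$ have weight $t^{-3}$ and fillers have weight
$2t^{-3}$. The weights of $q_1,q_2,\dots$ are strictly decreasing and lie
strictly between these two values. For a set $\sfX$, let $c$ be its total
weight, and define
\begin{gather*}
s_j=|\sfX\cap\sfZ_j|,\qquad s=\sum_js_j,\qquad \mu=\max_js_j,\qquad
y=\frac{|\sfX\cap\sfB|}{|\sfB|},\\
\xi=\bigl(2\min_js_j-n\bigr)_+,\qquad \psi=t^3(n+s)+t^5\mu+t^7\xi .
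\end{gather*}
Put $\theta=n-n/t$. We also use three indicators: $\kappa=1$ when $\sfX$
contains a key; $\pi=1$ when, for some $j$, it contains both a key of type
$j$ and an element of $\sfZ_j$; and $\omega=1$ when $s\ge\theta$. The
objective is
\begin{equation}\label{eq:f}
f(\sfX)=c+\max\{s,\kappa\}+t\pi+t(s-\theta)_++t^5\xi+\max\{y\psi,\omega\}.
\end{equation}
Each of the six terms is monotone and vanishes on the empty set. We always
have $t^3n\le\psi\le2t^7n$, and $c\le10n$ on sets of size at most $k$. It
follows that
\begin{equation}\label{eq:opt}
t^7n\ \le\ f(\sfZ\cup\sfB)\ \le\ f(\opt)\ \le\ 3t^7n .
\end{equation}

The instance works as follows. A local machine first takes a key, of some
random type $j$. After that it would accept an element of $\sfZ_j\cup\sfB$, a
set of value at least $t^5n$. The central machine, however, receives $\sfB$
with a thin random sample of \emph{all} the groups. It selects this sample,
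which switches on $\omega$ and hides the gain of $\sfB$. The next three
lemmas make this precise, and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gamma}
For all disjoint $\sfL,\sfS$, we have
$f(\sfS\mid\sfL)\le14t^4\sum_{x\in\sfS}f(x\mid\sfL)$.
\end{lemma}

\begin{lemma}\label{lem:nu}
For all disjoint $\sfX,\sfY$, we have
$f(\sfX\cup\sfY)\le5t^2\bigl(f(\sfX)+f(\sfY)\bigr)$.
\end{lemma}

\begin{lemma}\label{lem:run}
If $l$ and then $N$ are chosen large enough, $f(\sfG_{dg})\le16n$ with
probability at least $1-t^{-7}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Lemmas~\ref{lem:gamma} and~\ref{lem:nu} bound the two ratios. By
Lemma~\ref{lem:run} and~\eqref{eq:opt},
$\bbE[f(\sfG_{dg})]\le16n+t^{-7}\cdot3t^7n=19n\le19t^{-7}f(\opt)$.
\end{proof}

The faulty step in~\cite{KEDNG} is the first inequality in the proof of their
Lemma~3. It treats the event $x\in\bigcup_j\sfG_j$ as independent of the gain
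of $x$ over the central machine's current set, but that set is itself
computed from $\bigcup_j\sfG_j$. In our instance, once the sample is used up,
the elements of large gain are exactly the elements of $\sfZ$ that did not
arrive.

\section{Stochastic Greedy}

The bound for $\stogreedy$ needs no change. We follow~\cite{MBKVK,KEDNG},
except that we ask the sample to hit the $k$ best remaining elements rather
than $\opt$, a device familiar from~\cite{BFS}. Then the overlap of $\opt$
with the current set need not be tracked.

\begin{theorem}\label{thm:stochastic}
Let $\gamma\ge0$ be a lower bound on $\gamma_{\sfG_{sg},k}$ for every outcome
of the sampling. Then
\[
\bbE[f(\sfG_{sg})]\ \ge\ (1-e^{-(1-\delta)\gamma})f(\opt)
\ \ge\ (1-e^{-\gamma}-\delta)f(\opt).
\]
\end{theorem}

\begin{proof}
Condition on the current set $\sfL$. Let $\sfK$ consist of the $k$ unselected
elements of largest gain, or of all unselected elements if fewer remain. The
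sample misses $\sfK$ with probability at most
$(1-k/d)^{(d/k)\log(1/\delta)}\le\delta$. Given that it meets $\sfK$, a
uniform element of the intersection is uniform on $\sfK$ by symmetry. So the
expected gain of the step is at least
\[
\frac{1-\delta}{k}\sum_{x\in\sfK}f(x\mid\sfL)
\ \ge\ \frac{1-\delta}{k}\sum_{x\in\opt\setminus\sfL}f(x\mid\sfL)
\ \ge\ \frac{(1-\delta)\gamma}{k}\bigl(f(\opt)-f(\sfL)\bigr).
\]
After $k$ steps, the expected gap to $f(\opt)$ is therefore at most
$e^{-(1-\delta)\gamma}f(\opt)$. By convexity,
$e^{-(1-\delta)\gamma}\le(1-\delta)e^{-\gamma}+\delta\le e^{-\gamma}+\delta$.
\end{proof}

\section{Sparse Linear Regression}

To apply Theorem~\ref{thm:main} it is enough to exhibit weights. In this
section and the next they come from the estimates with which Khanna et al.\
bound $\nu_\sfS$: those estimates are additive, so they bound $\rho_\sfS$ as
well. The bounds on $\gamma$ are due to~\cite{DK} and~\cite{EKDN}, and we
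include their short proofs.

Let $\bX$ have unit columns $\bX_x$, and put $\bC=\bX^\top\bX$. Let
$f(\sfS)=\|\bP_\sfS\by\|^2$, where $\bP_\sfS$ projects onto the span of the
columns in $\sfS$. Write $\bC_\sfS$ for the principal submatrix on $\sfS$,
and set $\lambda=\min_{1\le|\sfS|\le2k}\lambda_{\min}(\bC_\sfS)$. We assume
$\lambda>0$, since the bounds are otherwise vacuous.

\begin{corollary}\label{cor:regression}
For this function,
\[
\bbE[f(\sfG_{dg})]\ge\frac12\,
\frac{\lambda_{\min}(\bC_{\opt})}{\lambda_{\max}(\bC_{\opt})}\,
(1-e^{-\lambda})f(\opt),\qquad
\bbE[f(\sfG_{sg})]\ge(1-e^{-\lambda}-\delta)f(\opt).
\]
\end{corollary}

\begin{proof}
For $1\le|\sfU|\le2k$ and any vector $\br$ we have
$\|\bP_\sfU\br\|^2=\br^\top\bX_\sfU\bC_\sfU^{-1}\bX_\sfU^\top\br$, where
$\bX_\sfU$ consists of the columns in $\sfU$. Hence
\begin{equation}\label{eq:eig}
\frac{\sum_{x\in\sfU}\langle\bX_x,\br\rangle^2}{\lambda_{\max}(\bC_\sfU)}
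\ \le\ \|\bP_\sfU\br\|^2\ \le\
\frac{\sum_{x\in\sfU}\langle\bX_x,\br\rangle^2}{\lambda_{\min}(\bC_\sfU)} .
\end{equation}
Take $\br=\by$. Since
$\lambda_{\max}(\bC_\sfU)\le\lambda_{\max}(\bC_{\opt})$ for
$\sfU\subseteq\opt$, the weights
$w_x=\langle\bX_x,\by\rangle^2/\lambda_{\max}(\bC_{\opt})$ show that
$\rho_{\opt}\ge\lambda_{\min}(\bC_{\opt})/\lambda_{\max}(\bC_{\opt})$.

Next let $\sfL,\sfS$ be disjoint sets of size at most $k$, and take
$\br=\by-\bP_\sfL\by$, which is orthogonal to the columns in $\sfL$. Then
$f(\sfS\mid\sfL)=\|\bP_{\sfL\cup\sfS}\br\|^2$ and
$f(x\mid\sfL)\ge\langle\bX_x,\br\rangle^2$. By~\eqref{eq:eig} we may use
$\gamma=\lambda$ in Theorems~\ref{thm:main} and~\ref{thm:stochastic}.
\end{proof}

These are the constants of~\cite[Theorem~3 and Corollary~1]{KEDNG}. The
former is printed there without an expectation, but is deduced
from~\eqref{eq:claim}, and we read it accordingly.

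\section{Support Selection for General Functions}

Let $g:\bbR^d\to\bbR$ be differentiable and concave, and put
$f(\sfS)=\max_{\operatorname{supp}(\bu)\subseteq\sfS}g(\bu)-g(\mathbf 0)$.
Suppose that $0<m\le L$ and
\[
-\frac L2\|\bv-\bu\|^2\ \le\
g(\bv)-g(\bu)-\langle\nabla g(\bu),\bv-\bu\rangle
\ \le\ -\frac m2\|\bv-\bu\|^2 .
\]
The left inequality (smoothness) is required when $\bu,\bv$ are supported on
a common set of size at most $k+1$. The right one (strong concavity) is
required when they are supported on a common set of size at most $2k$.

\begin{corollary}\label{cor:concave}
Under these assumptions,
\[
\bbE[f(\sfG_{dg})]\ge\frac m{2L}(1-e^{-m/L})f(\opt),\qquad
\bbE[f(\sfG_{sg})]\ge(1-e^{-m/L}-\delta)f(\opt).
\]
\end{corollary}

\begin{proof}
Let $\sfL,\sfS$ be disjoint sets of size at most $k$. Let $\bu$ attain
$f(\sfL)$, so that $\br=\nabla g(\bu)$ vanishes on $\sfL$. Let $\br_\sfS$
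agree with $\br$ on $\sfS$ and vanish elsewhere. Maximizing the strong
concavity bound over $\bv$ supported on $\sfL\cup\sfS$, and using smoothness
at $\bv=\bu+\br_\sfS/L$, we get
\[
f(\sfS\mid\sfL)\le\frac{\|\br_\sfS\|^2}{2m},\qquad\text{and}\qquad
f(\sfS\mid\sfL)\ge\frac{\|\br_\sfS\|^2}{2L}
\quad\text{if }|\sfL\cup\sfS|\le k+1 .
\]
The first bound, together with the second for singletons, allows
$\gamma=m/L$. For $\sfL=\emptyset$, the weights $w_x=r_x^2/(2L)$ give
$\rho_{\opt}\ge m/L$. Now apply Theorems~\ref{thm:main}
and~\ref{thm:stochastic}.
\end{proof}

This recovers~\cite[Corollaries~2 and~3]{KEDNG}.

\section{Conclusion}

A random partition splits the optimal set only on average, so the
subadditivity that the analysis calls for is fractional. With this
hypothesis the distributed guarantee follows from one greedy lemma, and its
applications keep their constants. Our counterexample lets $\gamma$ and
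$\nu_k$ tend to zero. It leaves open whether some weaker positive guarantee
depends on these two ratios alone.

\appendix
\section{Proofs for the Counterexample}\label{app}

Throughout, $f$ is the function~\eqref{eq:f} and $t\ge10$. We use two
properties of $\xi$. The first holds because every $s_j\le n$, and the second
because adding $\sfX$ raises each $s_j$ by at most $\mu(\sfX)$:
\begin{equation}\label{eq:xi}
\xi\le\min_js_j\le s/t^3,\qquad
\xi(\sfX\cup\sfY)\le\xi(\sfY)+2\mu(\sfX).
\end{equation}

\subsection{The Submodularity Ratio}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Unprimed quantities are evaluated at $\sfL$ and primed ones at
$\sfL\cup\sfS$, and $\Delta$ denotes their difference. Put
$R=\sum_{x\in\sfS}f(x\mid\sfL)$. All terms of~\eqref{eq:f} are monotone, so
we may bound $R$ from below using any one term and any part of $\sfS$. The
first and fourth terms give
\begin{equation}\label{eq:R1}
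R\ge t^{-3}|\sfS|\ge4n\Delta y,\qquad R\ge t\omega\Delta s .
\end{equation}
The last term lies between $y\psi$ and $y\psi+\omega$. So an element of
$\sfZ$ raises it by at least $t^3y-\omega$, and an element of $\sfB$ by at
least $\psi/|\sfB|-\omega$. Hence
\begin{equation}\label{eq:R2}
t^3y\Delta s\le R+\omega\Delta s\le2R,\qquad
(\psi-4t^3n\omega)\Delta y\le R .
\end{equation}
By~\eqref{eq:xi} we always have $\Delta\xi\le2\Delta s$. Moreover,
\begin{equation}\label{eq:far}
s\le4n\quad\Longrightarrow\quad\Delta\xi\le2\Delta s/t^3 .
\end{equation}
Indeed, $\xi'>0$ forces $s'>t^3n/2\ge2s$, and then
$\xi'\le s'/t^3\le2\Delta s/t^3$.

The second, third and fourth terms of $f$ increase by at most $|\sfS|$,
$t|\sfS|$ and $t|\sfS|$. The last increases by at most
$\Delta\omega+\Delta(y\psi)$, and $\Delta\omega\le|\sfS|$. Thus
\[
f(\sfS\mid\sfL)\ \le\ \bigl[\Delta c+(2t+2)|\sfS|\bigr]
+t^5\Delta\xi+y\Delta\psi+\psi'\Delta y .
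\]
We bound these four summands in turn.

\emph{(i) The bracket is at most $3t^4R$.} This follows from $\Delta c\le R$
and $|\sfS|\le t^3R$.

\emph{(ii) $t^5\Delta\xi\le2t^4R$.} If $\omega=1$, then
$t\Delta\xi\le2t\Delta s\le2R$ by~\eqref{eq:R1}. If $s=0$ and $\sfL$ contains
a key of type $j$, then each element of $\sfS\cap\sfZ_j$ switches on $\pi$,
so $R\ge ts_j'\ge t\xi'$. In the remaining case $\kappa\le s<n$. The second
term of $f$ then gives $R\ge\Delta s$, and~\eqref{eq:far} applies.

\emph{(iii) $y\Delta\psi\le6t^4R$.} We have
$\Delta\psi\le(t^3+t^5+2t^7)\Delta s\le3t^7\Delta s$. Now use~\eqref{eq:R2}.

\emph{(iv) $\psi'\Delta y\le3t^4R$.} If $\omega=0$ or $\psi\ge5t^3n$,
then~\eqref{eq:R2} gives $t^3n\Delta y\le R$, and we use $\psi'\le2t^7n$.
Otherwise $\omega=1$ and $\psi<5t^3n$, so $s<4n$. By~\eqref{eq:far}
and~\eqref{eq:R1},
\[
\Delta\psi\le(t^3+t^5+2t^4)\Delta s\le2t^5\Delta s\le2t^4R,\qquad
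\psi\Delta y\le5t^3n\Delta y\le t^4R .
\]
Since $\Delta y\le1$, we have
$\psi'\Delta y\le\psi\Delta y+\Delta\psi\le3t^4R$.

The four bounds add up to $14t^4R$.
\end{proof}

\subsection{The Subadditivity Ratio}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Put $\sfU=\sfX\cup\sfY$ and $F=f(\sfX)+f(\sfY)$. The first two terms of $f$
are subadditive, so their sum at $\sfU$ is at most $F$. In particular
$s(\sfU)\le F$. Each of $\pi$, $(s-\theta)_+$, $t^3\xi$ and $\omega$ is at
most $s$. Therefore
\[
f(\sfU)\ \le\ (2+2t+t^2)F+y(\sfU)\psi(\sfU)\ \le\ 2t^2F+y(\sfU)\psi(\sfU).
\]
Using $s(\sfY)\le n+(s(\sfY)-\theta)_+$, $\mu(\sfU)\le n$ and~\eqref{eq:xi},
we obtain
\begin{align*}
\psi(\sfU)&\le\bigl[t^3(2n+s(\sfX))+t^5n+2t^7\mu(\sfX)\bigr]
+\bigl[t^3(s(\sfY)-\theta)_++t^7\xi(\sfY)\bigr]\\
&\le2t^2\psi(\sfX)+t^2f(\sfY).
\end{align*}
Multiplying by $y(\sfX)\le1$ gives
$y(\sfX)\psi(\sfU)\le2t^2f(\sfX)+t^2f(\sfY)$. Add the same inequality with
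$\sfX$ and $\sfY$ exchanged to get $y(\sfU)\psi(\sfU)\le3t^2F$.
\end{proof}

\subsection{The Run of the Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
The \emph{type} of a machine is the type of its heaviest key. Let $\sfQ$
consist, for every $j$, of the elements of $\sfZ_j$ sent to a machine of type
$j$. Call the partition \emph{good} if
\begin{enumerate}
\item[(a)] every machine receives at most one element of $\sfZ\cup\sfB$, at
least one key, and at least $k$ fillers;
\item[(b)] $\bigl||\sfQ\cap\sfZ_j|-n/t^3\bigr|\le n/t^4$ for every $j$.
\end{enumerate}

\emph{Good partitions are likely.} First suppose that there are infinitely
many keys and fillers, and let $l\to\infty$. With probability tending to one,
the elements of $\sfZ\cup\sfB$ occupy $k$ distinct machines. Condition on
such a placement and reveal the machines of $q_1,q_2,\dots$ in order. While
$r$ of the $k$ machines have no key, the wait until one of them gets a key is
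geometric with parameter $r/l$. These waits are independent of each other and
of the order in which the machines are served. Modulo $t^3$, each wait tends
to the uniform distribution, because the probabilities of any two residues
have ratio at least $(1-k/l)^{t^3}$. The types are the partial sums of the
waits modulo $t^3$, so in the limit they are independent and uniform.

Thus $|\sfQ\cap\sfZ_j|$ converges in law to a binomial variable with
parameters $n$ and $t^{-3}$. By Chebyshev's inequality and a union bound over
$j$, the limiting probability that (b) fails is at most
$t^3\cdot t^5/n=t^{-8}$. Fix $l\ge k$ so large that the partition is good
with probability at least $1-2t^{-8}$. Then fix $N$ so large that, with
probability at least $1-t^{-8}$, every machine receives one of the first $N$
keys and $k$ of the first $N$ fillers. On this event, discarding the later
keys and fillers changes no machine's type. So the partition of the finite
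instance is good with probability at least $1-3t^{-8}\ge1-t^{-7}$. Assume
from now on that it is good.

\emph{The local machines.} Over the empty set, a key has gain larger than
$1+t^{-3}$. Elements of $\sfZ$, elements of $\sfB$ and fillers have gains
$1+t^{-3}$, $\frac14+t^{-3}$ and $2t^{-3}$. So a machine first takes its
heaviest key, say of type $j$. Now an element of $\sfZ_j$ has gain $t+t^{-3}$
and an element of $\sfB$ has gain $\frac14+t^{-3}$; if the machine holds one,
it takes it next. An element of $\sfZ\setminus\sfZ_j$ or a further key gains
only its weight, and so loses to a filler. Fillers change no other gain, so
all remaining steps take fillers. Each local solution therefore has value at
most $10n+t+2\le16n$. The central machine receives $\sfQ$, all of $\sfB$, one
key from each machine, and at least $l(k-2)\ge k$ fillers.

\emph{The central machine.} By (b), the set $\sfQ$ meets every group and
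$\theta\le|\sfQ|\le n+n/t$. On every subset of the central machine's input we
have $\mu\le2n/t^3$, hence $\xi=0$ and $\psi<4t^3n=|\sfB|$. The machine again
begins with a key, say of type $j$. It then takes an element of
$\sfQ\cap\sfZ_j$, whose gain $t+t^{-3}$ is the largest. From now on
$\kappa=\pi=1$, so keys and fillers gain only their weights.

As long as no element of $\sfB$ has been taken, each one has gain
\[
t^{-3}+\bigl(\psi/|\sfB|-\omega\bigr)_+\ <\ 1+t^{-3},
\]
whereas an unselected element of $\sfQ$ has gain at least $1+t^{-3}$. Since
$|\sfQ|+1\le k$, the machine goes on to select all of $\sfQ$. At that point
$\omega=1$, and the gain of an element of $\sfB$ is just $t^{-3}$. All
remaining steps take fillers. Evaluating the six terms of~\eqref{eq:f},
\[
f(\sfG)\ \le\ 10n+2n+t+2n+0+1\ \le\ 16n . \qedhere
\]
\end{proof}

\end{document}
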